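# Stopping Rules for Sequential Markov Chain Monte Carlo: How Many Chains Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Markov chain Monte Carlo (SMCMC) runs $L$ chains in parallel and compares them to decide how long to run after each observation. We study how accurate this can be when mixing times are unknown. Error is total variation distance from the posterior, averaged over data generated by the model. Algorithms start from $L$ prior draws and use only the kernels and the likelihood along the observed data. For fixed $L$, every algorithm whose expected running time is bounded by a function of the horizon and the mixing time has worst-case error one. Now consider binary observations, mixing times up to $\tau$, and a budget, to be met with prescribed probability, of $K$ times the actual mixing time. The minimax error is of order $\min\{1,\log\tau/(L\log K)\}$ when the horizon exceeds a fixed power of $L$, $K$ exceeds a fixed power of the horizon, and $\tau\ge K^2$. These lower bounds use a sequentially designed experiment. The upper bound is attained by a variant of SMCMC that compares the chains' forecasts of the next observation. Its error is controlled by the number of disagreements among the chains, for every model and all invariant kernels.

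## 1 Introduction

When observations $Y_1,Y_2,\ldots$ arrive one at a time, Bayesian inference calls for samples from a sequence of posteriors $\pi_0,\pi_1,\ldots$. Suppose that for each $t$ we have a Markov kernel $T_t$ that leaves $\pi_t$ invariant. The SMCMC algorithm of Yang and Dunson [20] starts $L$ chains from the prior and advances them by $m_t$ steps of $T_t$ when $Y_t$ arrives. Their error bounds depend on the mixing rates of the kernels. As these rates are rarely known, their algorithm stops once the correlation across chains between current and starting states falls below a threshold. Later guarantees for sequential sampling also assume a mixing bound [14, 17], or convexity from which one is derived [15, 19].

Comparing parallel chains is a standard way to assess convergence [7], and it can fail when all chains miss the same mode [9]. For a fixed target, stationarity cannot in general be detected from simulation output [2], deciding convergence is computationally hard [3], and no finite list of diagnostics certifies it [18]. These results do not rule out a guarantee for a sequence of posteriors, whose changes are constrained by Bayes' rule.

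Valid assessments are available with additional resources. On a finite space the mixing time can be estimated from a run that visits every state [12]. Other bounds use couplings of the kernel [4, 5], or data sets simulated from the model [10]. We ask what can be guaranteed from the $L$ chains themselves, on the data actually observed.

In this paper we give lower and upper bounds for this question. The error is averaged over data from the model, and we show that this averaging cannot be dropped.

On the negative side, each time scale that a stopping rule must tell apart can cost an error of about $1/L$. With $r$ scales, the worst-case error is essentially at least $r/(\sqrt r+\sqrt{L+1})^2$ (Theorem 3.3). This holds for reversible, uniformly ergodic kernels and arbitrarily small changes between successive posteriors. The construction lets the likelihood depend on past observations. For i.i.d. data we prove only a bound of order $1/L$. The correlation rule of [20] can have error near one for every $L\ge2$.

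On the positive side, we change the jumping step of SMCMC and replace the correlation by a comparison of forecasts. If the chains are unlikely to disagree more than $r$ times, the error is at most about $r/L$ (Theorem 4.3). This bound involves no mixing assumption, and neither the dimension nor the horizon enters it directly. Theorem 5.1 combines the two sides into a minimax rate.

The upper bound draws on known devices. The jumping step is a single-ancestor form of waste-free sequential Monte Carlo [6]. The proof adds a chain that generates the data, as in Geweke's test [8] and conditional particle filters [1]. It then uses a leave-one-out symmetry familiar from learning theory [11] and a Hellinger bound for filtered spaces [13]. The missed mode in the lower bound is classical. What is new there is its repetition over time scales, and the resulting rate.

Section 2 describes the setting and the algorithm. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 derives the minimax error, and Section 6 discusses limitations.

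## 2 Sequential Markov chain Monte Carlo with stopping rules

### 2.1 Notation and assumptions

Write $Y^{(t)}=(Y_1,\ldots,Y_t)$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A *problem* with horizon $n$ consists of:

1. a prior $\pi_0$ on a standard Borel space;
2. densities $p_t(y\mid\theta)$ of $Y_t$ given $\theta$ and $Y^{(t-1)}$, with the past data suppressed in the notation;
3. kernels $T_0,\ldots,T_n$, where $T_t$ depends measurably on $Y^{(t)}$ and leaves the posterior $\pi_t$ invariant.

The *mixing time* of the problem is the least integer $\tau\ge1$ such that $\sup_x\|T_t^\tau(x,\cdot)-\pi_t\|\le1/4$ for all $t$ and all data. It may be infinite.

An *$L$-chain algorithm* receives $L$ independent draws from $\pi_0$. In one *call* it chooses a state $x$ already produced and an index $t$, and receives a draw from $T_t(x,\cdot)$. It sees the data, all states produced, and the functions $y\mapsto p_t(y\mid x)$ at those states along the observed history. It may randomize, and it may be tailored to $n$, $L$ and a class of problems. It has no other access to the problem. It returns one of the states, $\hat\theta$. This class contains SMCMC with any stopping rule based on these quantities, and it allows resampling among chains.

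Let $\mu_n$ be the law of $\hat\theta$ given the data. The *error* is
$$\mathcal R=E\|\mu_n-\pi_n\|=\sup_f E\{\pi_n(f)-f(\hat\theta)\}.$$
Here the data are generated with $\theta\sim\pi_0$, and the supremum is over measurable $f$ with values in $[0,1]$, which may depend on the data.

### 2.2 Markov chain construction

In our variant, each chain runs $T_{t-1}$ before $Y_t$ is revealed. A run has $2m$ steps $X_1,\ldots,X_{2m}$ and yields the *forecast*
$$q(y)=\frac1m\sum_{s=m+1}^{2m}p_t(y\mid X_s).$$
After seeing $Y_t$, the chain jumps to one of $X_{m+1},\ldots,X_{2m}$, with probabilities proportional to $p_t(Y_t\mid X_s)$. If all these weights vanish, it chooses uniformly. States are never passed between chains.

### 2.3 Choice of the run length

Let $h^2(q,q')=1-\int\sqrt{qq'}$ be the squared Hellinger distance. It is a finite sum for categorical data and a one-dimensional integral for scalar data. Fix $L\ge2$, a tolerance $\delta>0$ and integers $m_0<m_1<\cdots$. One chain, denoted $*$, serves as a reference.

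**Algorithm F.** Draw all $L$ chains from $\pi_0$. Set $k=0$, $U=\{1,\ldots,L-1\}$ and $H^l=0$ for $l\in U$. For $t=1,\ldots,n$:

1. Run each chain in $U\cup\{*\}$ for $2m_k$ steps of $T_{t-1}$ and form its forecast. Add $h^2(q^l,q^*)$ to $H^l$ for each $l\in U$.
2. If some $H^l>\delta$, raise an *alarm*. Remove from $U$ one such chain, chosen uniformly. Increase $k$ by one, reset every $H^l$ to zero, and return to step 1. If $U$ has become empty, stop instead and return the state of the reference.
3. Observe $Y_t$ and let each chain in $U\cup\{*\}$ jump.

Return the state of a uniformly chosen member of $U$.

We call $k$ the *level* and one execution of step 1 an *attempt*. The total number of alarms is $N\le L-1$.

## 3 Lower bounds

Let $\mathcal B_n$ be the class of problems with horizon $n$, the uniform prior on $[0,1)$, and binary observations whose conditional success probabilities lie in $[1/4,3/4]$.

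### 3.1 Construction

Fix $\alpha\in(0,1/2]$ and positive integers $r$, $w$, $D$ and $b\le M$, with $n\ge rbw$. Fix also integers $1=\tau_0<\tau_1<\cdots<\tau_r$. We define a problem $\mathcal P_{r,D}\in\mathcal B_n$.

*Labels.* Write $\lfloor DM^r\theta\rfloor \bmod M^r$ in base $M$ and add one to each digit. This gives labels $a_1(\theta),\ldots,a_r(\theta)$, which are independent and uniform on $\{1,\ldots,M\}$ under the prior.

*Observations.* The data come in blocks of length $w$, indexed in lexicographic order by $(k,j)$ with $k\le r$ and $j\le b$. In block $(k,j)$ the success probability is $(1+\alpha)/2$ if $a_k=j$, and $1/2$ otherwise. A block is *positive* if its fraction of ones exceeds $1/2+\alpha/4$. After the first positive block, or after the last block, all observations are fair coins.

For fixed data the likelihood is a product of functions of single labels. Hence the labels are independent under each $\pi_t$, and given the labels $\theta$ is uniform on the corresponding set. Also $\pi_t\ge(1-\alpha)\pi_{t-1}$, so $\|\pi_t-\pi_{t-1}\|\le\alpha$.

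*Kernels.* A step of $T_t$ draws $\Lambda\in\{0,\ldots,r\}$ with $P(\Lambda\ge k)=1/\tau_k$. It then redraws $\theta$ from $\pi_t$ conditionally on $a_{\Lambda+1},\ldots,a_r$. This is a random-scan blocked Gibbs sampler, so it is reversible. It satisfies $T_t(x,\cdot)\ge\pi_t/\tau_r$, so the mixing time is at most $2\tau_r$.

For $0\le i<r$, let $\mathcal P_{i,D}$ be the same construction with $i$ in place of $r$. In $\mathcal P_{0,D}$ the data are fair coins and the kernels draw independently from the prior. We call this the *trivial problem*.

**Lemma 3.1.** *Fix an $L$-chain algorithm and a data sequence $y$ whose first positive block is $(k,j)$. Suppose that for every $D$ the algorithm, run on $\mathcal P_{k-1,D}$ with data $y$, stops within $S$ calls with probability at least $1-\beta$. Then on $\mathcal P_{r,D}$,*
$$\liminf_{D\to\infty}P\{a_k(\hat\theta)\ne j\mid y\}\ge(1-j/M)^L(1-\beta-S/\tau_k).$$

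*Proof.* We first let $D\to\infty$. Let $g_{D,a}$ be the uniform density on the set with label vector $a$. The likelihood values and the transition probabilities between label vectors do not depend on $D$. So the probability of an event determined by the first $S$ calls is a finite sum, over label sequences $a^{(1)},\ldots,a^{(L+S)}$, of integrals
$$\int F(\theta_1,\ldots,\theta_{L+S})\prod_i g_{D,a^{(i)}}(\theta_i)\,d\theta,$$
with $F$ bounded and free of $D$. The product densities are uniformly bounded, and their integrals over boxes tend to the volumes of the boxes. Approximating $F$ in $L^1$ by step functions shows that each integral tends to $\int F$.

The probabilities therefore converge to those of a *limit experiment*. In it the labels evolve as before and determine the likelihood values, but each displayed state is an independent uniform variable.

Couple the limit experiments for $\mathcal P_{r,D}$ and $\mathcal P_{k-1,D}$. Use the same displayed states, the same randomization, and the same draws for $a_1,\ldots,a_{k-1}$. Where the first experiment uses $\Lambda$, let the second use $\min(\Lambda,k-1)$.

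With probability at least $1-\beta-S/\tau_k$, the second run stops within $S$ calls and none of the first $S$ values of $\Lambda$ reaches $k$. Independently, with probability $(1-j/M)^L$, all initial states of the first run have $a_k>j$.

On both events, every state produced in the first run has $a_k>j$. At such a state, the likelihood along $y$ is that of a fair coin from block $(k,1)$ onward, exactly as in $\mathcal P_{k-1,D}$. By induction on the calls the two runs coincide, and the output has $a_k>j$. ∎

**Lemma 3.2.** *Suppose that on $\mathcal P_{r,D}$ we have $P\{a_k(\hat\theta)\ne j\mid y\}\ge c_{k,j}$ whenever the first positive block of $y$ is $(k,j)$, where $c_{k,j}\le 1$. Then, with $\xi=rb\,e^{-w\alpha^2/8}$,*
$$\mathcal R\ge\frac1M\sum_{k=1}^r\sum_{j=1}^b(1-b/M)^{k-1}c_{k,j}-2\xi .$$

*Proof.* We may replace each $c_{k,j}$ by its positive part. Let $\sigma$ be the first positive block. Let $\sigma^*$ be the first block $(k,j)$ for which the true parameter has $a_k=j$. Either may be absent, in which case the corresponding $c$ is zero. Hoeffding's inequality and a union bound give $P(\sigma\ne\sigma^*)\le\xi$.

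On $\{\sigma=(k,j)\}$, testing the set $\{a_k=j\}$ gives
$$\|\mu_n-\pi_n\|\ge c_{k,j}-\pi_n(a_k\ne j).$$
The expectation of the subtracted term, summed over these events, is at most $P(\sigma\ne\sigma^*)$. Also $Ec_\sigma\ge Ec_{\sigma^*}-\xi$, and $P\{\sigma^*=(k,j)\}=(1-b/M)^{k-1}/M$. ∎

### 3.2 General stopping rules

Define
$$F_r(u)=\sum_{i=0}^{r-1}(1-u)^i,\qquad G_L(u)=\int_0^u(1-x)^L\,dx,\qquad v(r,L)=\max_{0<u\le1}F_r(u)G_L(u).$$
Then $v(1,L)=1/(L+1)$. The inequality $(1-u)^s\le1/(1+su)$ gives $F_r(u)\ge r/(1+ru)$ and $G_L(u)\ge u/\{1+(L+1)u\}$. Taking $u=\{r(L+1)\}^{-1/2}$, we obtain
$$v(r,L)\ge\frac r{(\sqrt r+\sqrt{L+1})^2}.\tag{3.1}$$

**Theorem 3.3.** *Let $r\ge1$, $\alpha\in(0,1/2]$ and $\beta,\eta\in(0,1)$. Let $1=\tau_0<\cdots<\tau_r$ be integers. Assume the following conditions for an $L$-chain algorithm.*

1. *(Horizon) $n\ge rMw$, where $M=\lceil8r^2/\eta\rceil$ and $w=\lceil8\alpha^{-2}\log(8rM/\eta)\rceil$.*
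2. *(Stopping) For $k=1,\ldots,r$, on every problem in $\mathcal B_n$ with mixing time at most $2\tau_{k-1}$ and for every data sequence, the algorithm stops within $\eta\tau_k/4$ calls with probability at least $1-\beta$.*

*Then some problem in $\mathcal B_n$ has reversible kernels, mixing time at most $2\tau_r$, increments $\|\pi_t-\pi_{t-1}\|\le\alpha$, and*
$$\mathcal R\ge(1-\beta)\,v(r,L)-\eta .$$

*Proof.* Let $u$ attain $v(r,L)$ and put $b=\lceil uM\rceil$. Apply Lemma 3.1 with $S=\lfloor\eta\tau_k/4\rfloor$. There are finitely many data sequences, so for large $D$ Lemma 3.2 applies with
$$c_{k,j}=(1-\beta)(1-j/M)^L-3\eta/8.$$
Since $\xi\le\eta/8$ and the weights in Lemma 3.2 sum to at most one,
$$\mathcal R\ge(1-\beta)F_r(b/M)\,\frac1M\sum_{j=1}^b(1-j/M)^L-\frac{5\eta}8 .$$
The Riemann sum is at least $G_L(u)-1/M$. Moreover $F_r\le r$ and $|F_r'|\le r^2/2$. So the product of $F_r(b/M)$ and the Riemann sum is at least $v(r,L)-2r^2/M\ge v(r,L)-\eta/4$. ∎

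**Corollary 3.4.** *Fix $L$. Suppose that on $\mathcal B_n$, for every data sequence, the expected number of calls is at most $\Psi(n,\tau)$ whenever the mixing time is at most $\tau$. Here $\Psi$ is any finite function. Then the supremum of $\mathcal R$, over all $n$ and all problems in $\mathcal B_n$ with finite mixing time, is one.*

*Proof.* Given $r,\beta,\eta$, choose $n$ as in Theorem 3.3 with $\alpha=1/2$. Choose $\tau_k>\tau_{k-1}$ recursively with $\tau_k\ge4\Psi(n,2\tau_{k-1})/(\beta\eta)$. Markov's inequality gives the stopping condition. Let $r\to\infty$ and $\beta,\eta\to0$, and use (3.1). ∎

### 3.3 Three special cases

The same construction shows that the correlation rule does not benefit from more chains. It also covers i.i.d. data and explains why we average over the data.

**Proposition 3.5.** *Fix $\eta\in(0,1)$ and $\alpha\in(0,1/2]$. All problems below lie in $\mathcal B_n$, have finite mixing time, and satisfy $\|\pi_t-\pi_{t-1}\|\le\alpha$.*

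1. *There is an $n$ such that, for every $L\ge2$ and every correlation threshold in $(0,1)$, each chain of Algorithm 1 of [20] has $\mathcal R\ge1-\eta$ on some problem.*

*Now take any $L$-chain algorithm that stops almost surely on the trivial problem, for every horizon and data sequence.*

2. *There is a problem with conditionally i.i.d. data on which $\mathcal R\ge1/\{e(L+1)\}-\eta$.*
3. *There is a problem with conditionally i.i.d. data and $n=O(\alpha^{-1}\log(2L/\eta))$ on which $\|\mu_n-\pi_n\|\ge1-\eta$ for the data $(1,\ldots,1)$.*

*Proof.* (1) Take $r=1$ and $b=M\ge4/\eta$, with $w$ so large that $\xi\le\eta/8$. In the limit experiment the rule sees independent uniform variables. By the symmetry $x\mapsto1-x$, each check passes with conditional probability at least $1/2$. The number of calls is thus finite, with a law that does not depend on $\tau_1$.

Choose $\tau_1$, and then $D$, so large that a given chain ends with its initial label with probability at least $1-\eta/4$, for every data sequence. That label is uniform. Lemma 3.2 with $c_{1,j}=1-\eta/2$ gives the claim.

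(2) Take $r=b=1$, $M=L+1$ and $n=w$ large. With a single block, the data are i.i.d. given $\theta$. In Lemma 3.1, the quantities $\beta$ and $S/\tau_1$ can be made arbitrarily small. Lemma 3.2 then gives $\mathcal R\ge M^{-1}(1-1/M)^L-\eta$, and $(1-1/M)^L\ge1/e$.

(3) Take $r=b=1$, $M=\lceil4L/\eta\rceil$, and $n=w$ minimal with $(1+\alpha)^n\ge4M/\eta$. For the stated data, $\pi_n(a_1=1)\ge1-\eta/4$. By Lemma 3.1, for large $\tau_1$ and $D$ the output has $a_1=1$ with probability at most $\eta/2$. ∎

## 4 Convergence results

We now analyze Algorithm F. We first bound its error in terms of the number of alarms, for arbitrary kernels. We then bound the number of alarms under uniform ergodicity.

### 4.1 Arbitrary invariant kernels

Define *System I* by adding to Algorithm F a *ghost* chain, numbered $0$ and started from $\pi_0$. The ghost makes runs of the same lengths as the other chains and jumps in the same way. It plays no part in step 2. Each observation $Y_t$ is drawn from the ghost's forecast $q^0$. If the algorithm stops early, the remaining data are drawn from the model at the ghost's current state.

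**Lemma 4.1.** *In System I, the data and the $L$ original chains have the same joint law as when Algorithm F is run on data from the model. Given all of these, the final state of the ghost has law $\pi_n$.*

*Proof.* Suppose that, given $Y^{(t-1)}$ and the history of the original chains, the ghost has law $\pi_{t-1}$. This holds for $t=1$.

The attempts of the original chains at time $t$ do not depend on the ghost. Condition on them too, which fixes all run lengths. By invariance, every state on the ghost's runs has law $\pi_{t-1}$.

Drawing $Y_t$ from $q^0$ and then jumping is equivalent to choosing $s$ uniformly in the second half of the last run, drawing $Y_t\sim p_t(\cdot\mid X^0_s)$, and jumping to $X^0_s$. So $Y_t$ has the model's predictive law. By Bayes' rule, $X_s^0$ has law $\pi_t$ given $Y_t$. The jumps of the original chains are conditionally independent of the ghost, which completes the induction. After an early stop, Bayes' rule applies directly. ∎

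The next lemma is an elementary form of the Hellinger bounds in [13].

**Lemma 4.2.** *Let $Q$ and $Q^*$ be two laws for a finite sequence of random elements. Suppose that along every path the squared Hellinger distances between their successive conditional laws sum to at most $c$. Then $\|Q-Q^*\|\le\sqrt{2c}$.*

*Proof.* Assume $c\le1$. We show by backward induction that, after a history with accumulated sum $s$, the affinity $\int\sqrt{dQ\,dQ^*}$ of the two continuations is at least $1-c+s$. This is clear at the end of the sequence. If the next squared distance is $x$, the affinity is at least
$$(1-x)(1-c+s+x)\ge1-c+s .$$
Finally, $\|Q-Q^*\|^2\le1-(1-c)^2\le2c$. ∎

**Theorem 4.3.** *Run Algorithm F on any problem, with any $\delta>0$ and any run lengths. Let $0\le r\le L-2$. For every measurable $f$ with values in $[0,1]$, possibly depending on the data,*
$$E\big[1_{\{N\le r\}}\{\pi_n(f)-f(\hat\theta)\}\big]\le\frac rL+\frac{P(N>r)}{L-r-1}+3\sqrt{(r+1)\delta}.\tag{4.1}$$
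*Consequently*
$$\mathcal R\le\frac rL+2P(N>r)+3\sqrt{(r+1)\delta}.\tag{4.2}$$

*Proof.* Implement the uniform choice in step 2 as follows: give each chain a fresh uniform tag, and remove the chain with the largest tag among those with $H^l>\delta$.

Define *System II* like System I, except that the ghost belongs to $U$ and is treated in steps 1 and 2 like the other members. The system halts at alarm number $r+1$, or after time $n$. Let $B\le r+1$ be its number of alarms.

We consider two laws for System II. Under $Q$, the observation $Y_t$ is drawn from $q^0$ while the ghost remains in $U$, and from $q^*$ afterwards. Under $Q^*$, it is always drawn from $q^*$.

Let $X^l$ be the final state of chain $l$. Let $\bar f$ be the average of $f(X^l)$ over the surviving $l\in U\setminus\{0\}$. Define
$$\phi=\begin{cases}1,&\text{if the ghost is removed},\\ -1/(L-r-1),&\text{if it survives and }B=r+1,\\ f(X^0)-\bar f,&\text{if it survives and }B\le r.\end{cases}$$

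*Step 1: comparison with the algorithm.* Run System I and System II under $Q$ with the same random inputs. Until the ghost is removed or System II halts, they have the same data, alarms and removals. Indeed, an alarm in System II that removes an original chain is also an alarm in System I, and it removes the same chain there. Checking the three cases in the definition of $\phi$ gives
$$1_{\{N\le r\}}\{f(X^0)-\bar f\}-\frac{1_{\{N>r\}}}{L-r-1}\le\phi ,$$
where the left side is computed in System I. By Lemma 4.1, the left side of (4.1) is therefore at most
$$E_Q\phi+\frac{P(N>r)}{L-r-1}.$$

*Step 2: symmetry.* Under $Q^*$, System II is invariant under permutations of the $L$ chains $0,\ldots,L-1$. Given $B$, the ghost is thus removed with probability $B/L$.

On $\{B\le r\}$ the final set $U$ has at least two members, and
$$\sum_{j\in U}\Big\{f(X^j)-\frac1{|U|-1}\sum_{l\in U\setminus\{j\}}f(X^l)\Big\}=0 .$$
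By symmetry, the third case of $\phi$ contributes zero to the expectation. Hence $E_{Q^*}(\phi\mid B)=B/L\le r/L$ for $B\le r$. For $B=r+1$,
$$E_{Q^*}(\phi\mid B)=\frac{r+1}L-\frac{L-r-1}L\cdot\frac1{L-r-1}=\frac rL .$$
So $E_{Q^*}\phi\le r/L$.

*Step 3: change of law.* The conditional laws under $Q$ and $Q^*$ differ only when an observation is drawn while the ghost is in $U$. Their squared Hellinger distance is then $h^2(q^0,q^*)$. An observation is drawn only after an attempt that ends with $H^0\le\delta$. So these distances sum to at most $\delta$ at each of the levels $0,\ldots,r$.

Lemma 4.2 gives $\|Q-Q^*\|\le\sqrt{2(r+1)\delta}$. Since $|\phi|\le1$,
$$E_Q\phi\le r/L+2\sqrt{2(r+1)\delta}.$$
This proves (4.1). The event $\{N>r\}$ adds at most $P(N>r)$ to the error, which gives (4.2). ∎

The case $r=0$ of (4.1) is a certificate that needs no mixing assumption. On the event that no alarm occurs, the joint law of the data and $\hat\theta$ is within $1/(L-1)+3\sqrt\delta$ of the joint law of the data and the true parameter.

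### 4.2 Uniformly ergodic kernels

Let $\bar q_t(y)=\int p_t(y\mid\theta)\,\pi_{t-1}(d\theta)$, and put
$$\chi_t^2=\int\frac{\operatorname{Var}_{\pi_{t-1}}\{p_t(y\mid\theta)\}}{\bar q_t(y)}\,dy,\qquad\mathcal I=\sum_{t=1}^n\chi_t^2 .$$
Thus $\chi_t^2$ is the conditional expectation of the chi-square divergence of $\pi_t$ from $\pi_{t-1}$. For binary data, $\chi_t^2\le1$. For $Y_t\sim N(\theta,1)$ with a standard normal prior, $\chi_t^2=1/t$ and $\mathcal I\le1+\log n$.

**Lemma 4.4.** *If the mixing time is at most $\tau$, then for every data sequence and every $k$,*
$$P(N>k\mid Y^{(n)})\le\frac L\delta\Big(\frac{28\,\tau\,\mathcal I}{m_k}+2n\,2^{-\lfloor m_k/\tau\rfloor}\Big).$$
*On $\mathcal B_n$ the right side is at most $32nL\tau/(\delta m_k)$.*

*Proof.* Fix $t$, and write $T=T_{t-1}$, $\pi=\pi_{t-1}$ and $m=m_k$. The distance $d(j)=\sup_x\|T^j(x,\cdot)-\pi\|$ satisfies $d(j)\le2^{-\lfloor j/\tau\rfloor}$ [16, Chapter 4]. For $g$ with $\pi(g)=0$, the Cauchy–Schwarz inequality gives
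$$|T^jg(x)|^2\le2d(j)\{T^j(g^2)(x)+\pi(g^2)\}.$$
Integrating shows that stationary correlations at lag $j$ are at most $2\sqrt{d(j)}$. These bounds sum over $j\ge0$ to at most $7\tau$. So the mean of $g$ over $m$ stationary steps has variance at most $14\tau\,\pi(g^2)/m$.

For a forecast $q$ from a stationary run, it follows that
$$E\int(\sqrt q-\sqrt{\bar q_t})^2\le E\int\frac{(q-\bar q_t)^2}{\bar q_t}\le\frac{14\tau\chi_t^2}m .$$
From any starting points, the second halves of two runs can be coupled with stationary runs, except with probability $2d(m)$. We also have $h^2\le1$ and
$$h^2(q,q')\le\int(\sqrt q-\sqrt{\bar q_t})^2+\int(\sqrt{q'}-\sqrt{\bar q_t})^2 .$$
Hence, given the past, each distance computed in an attempt has expectation at most $28\tau\chi_t^2/m+2d(m)$.

At level $k$ there is at most one attempt for each $t$. If $N>k$, the distances computed at that level sum to more than $\delta$. Markov's inequality gives the first claim. The second follows from $\mathcal I\le n$ and $2^{-\lfloor x\rfloor}\le2/x$. ∎

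**Corollary 4.5.** *Take $m_k=2^k$ and $\delta=L^{-3}$. Consider any problem with finite mixing time $\tau$ and $E\mathcal I<\infty$, and put $\bar m=\tau L^5(1+E\mathcal I+\log n)$. For a universal constant $C$,*
$$\mathcal R\le\frac{C\log\bar m}{L},$$
*and with probability at least $1-1/L$ no run is longer than $C\bar m$.*

*Proof.* Let $r$ be least with $2^r\ge C'\bar m$. For a large universal $C'$, Lemma 4.4 gives $P(N>r)\le1/L$. By (4.2), $\mathcal R\le(r+5)/L$. This bound is trivial if $r>L-2$. ∎

## 5 Minimax error for binary data

Fix $\beta\in(0,1/2]$. We say that an algorithm has *overhead* $K$ if the following holds for every problem in $\mathcal B_n$ and every data sequence: with probability at least $1-\beta$, it makes at most $K$ times as many calls as the mixing time of that problem.

Let $\mathcal R^*(n,L,K,\tau)$ be the infimum, over $L$-chain algorithms with overhead $K$, of the largest error on problems in $\mathcal B_n$ with mixing time at most $\tau$.

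**Theorem 5.1.** *Let $L\ge2$.*

1. *(Rate) There are constants $c,C>0$, depending only on $\beta$, such that for $n\ge L^C$, $K\ge n^C$ and $\tau\ge K^2$,*
$$c\min\Big\{1,\frac{\log\tau}{L\log K}\Big\}\le\mathcal R^*(n,L,K,\tau)\le C\min\Big\{1,\frac{\log\tau}{L\log K}\Big\}.$$
2. *(Constant) Let $1\le r\le L-2$, $r<\rho<r+1$ and $\eta>0$. For every sufficiently large $n$, and then all sufficiently large $K$,*
$$(1-\beta)\,v(r,L)-\eta\le\mathcal R^*(n,L,K,K^\rho)\le\frac rL+\eta .$$

*Proof.* Write $\rho=\log\tau/\log K$ in both parts.

*Lower bounds.* Put $\tau_k=\lceil8K/\eta\rceil^k$. An algorithm with overhead $K$ satisfies the stopping condition of Theorem 3.3, because $2K\tau_{k-1}\le\eta\tau_k/4$. We apply that theorem with $\alpha=1/2$.

In part 2 we may assume $\eta<1$. We have $2\tau_r\le K^\rho$ for large $K$, which gives the claim.

In part 1, take $r=\min\{L,\lfloor\rho/2\rfloor\}$ and $\eta=1/(24L)$. For large $C$ the horizon condition holds, and $2\tau_r\le K^{2r}\le\tau$. By (3.1), $(1-\beta)v(r,L)\ge r/(12L)$. Hence $\mathcal R^*\ge r/(24L)$, and $r\ge\min\{L,\rho/4\}$.

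*Upper bounds.* For $0<\gamma\le\beta$, set
$$\delta=\frac{\gamma^2}L,\qquad A=\frac{32nL^2}{\gamma^3},\qquad m=\Big\lfloor\frac K{2L(n+L)A}\Big\rfloor,\qquad m_k=m^{k+1}.$$
In both applications below, $m\ge2$. For a problem with mixing time $\tau'$, let $k(\tau')$ be the least $k\ge0$ with $m_k\ge A\tau'$. Then $m_{k(\tau')}\le mA\tau'$.

By Lemma 4.4, for every data sequence, $N\le k(\tau')$ with probability at least $1-\gamma$. On that event there are at most $n+L$ attempts, each using at most $2LmA\tau'$ calls. So Algorithm F has overhead $K$. By (4.2),
$$\mathcal R^*\le\frac{k(\tau)}L+5\gamma\qquad\text{if }k(\tau)\le L-2 .$$

In part 2, take $\gamma=\min\{\beta,\eta/5\}$. As $K\to\infty$, $m$ grows in proportion to $K$. Hence $m^{r+1}\ge AK^\rho$ eventually, so that $k(\tau)\le r$.

In part 1, take $\gamma=\beta/L$. For large $C$ we have $m\ge\sqrt K$ and $A\le K$. Thus $k(\tau)\le2\rho+2\le3\rho$. If $k(\tau)\le L-2$, the error is at most $(3\rho+3)/L$. Otherwise $\rho/L\ge1/6$, and the bound follows from $\mathcal R^*\le1$. ∎

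Apart from the factor $1-\beta$ and the slack $\eta$, the two sides of part 2 have ratio tending to one as $r/L\to0$. For a single time scale they are $1/(L+1)$ and $1/L$.

## 6 Discussions

We have determined how far the self-tuning of SMCMC can be taken. If the mixing rates are known, the accuracy of each chain does not depend on $L$. If they must be learned from the chains, a fixed $L$ gives no worst-case guarantee. In the regime of Theorem 5.1, a small error $\varepsilon$ requires about $\log\tau/(\varepsilon\log K)$ chains, and that many suffice.

The guarantees assume that the data come from the model, and part 3 of Proposition 3.5 shows that they fail for individual data sequences. The lower bounds count every independent prior draw as a chain. They do not cover algorithms that evaluate the likelihood at arbitrary parameters or along histories other than the observed one.

Three questions remain open. First, the factor $\log\tau/\log K$ was obtained from an experiment that stops at its first positive block, and we do not know whether it is necessary for i.i.d. data. Second, Algorithm F chooses its restart point by likelihood weights, and we have no comparable guarantee for the unweighted jumping step of [20]. Third, we have not optimized the powers of $L$ and $n$ in the overhead.
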